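\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\Rbb{\mathbb{R}}
\def\Ebb{\mathbb{E}}
\def\1{\mathbf{1}}
\def\Y{\mathcal{Y}}
\def\F{\mathcal{F}}
\def\D{\mathcal{D}}
\def\E{\mathcal{E}}
\def\var{\operatorname{var}}
\def\eff{\operatorname{eff}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Volume Growth and the Efficiency of Proper Scoring Rules\\ on Discrete Sample Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proper homogeneous scoring rules fit a model on a discrete sample space without computing its normalization constant. The consistency of local scores is known to depend on the connectedness of the neighborhood graph. We show that their attainable efficiency depends on its volume growth. The benchmark is contrastive divergence with $k$ steps, which is cheap but in general minimizes no loss. We bound, from both sides, the number of model evaluations that a proper score needs in order to retain a fixed fraction of this efficiency on every model. The lower bound allows any potential and any adaptive, randomized choice of evaluation points. The optimal number is of order $k^{d/2}$ on $d$-dimensional grids and $\exp(\Theta(\sqrt k))$ on binary trees, and composite likelihoods attain it. For an arbitrary class of graphs of bounded degree there is a dichotomy. If the growth is polynomial, a composite likelihood of polynomial cost is at least as efficient as contrastive divergence on every model. If it is not, no proper score of polynomial cost improves the fraction $2/k$ guaranteed by the pseudo-likelihood by any power of $k$.
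\end{abstract}

\section{Introduction}

The aim of this paper is to determine how accurate a proper scoring rule for unnormalized models can be when it may evaluate the model only a limited number of times per observation.

There are two common ways to avoid the normalization constant on a large discrete space. One is to minimize a proper homogeneous score, such as the pseudo-likelihood \cite{besag}, the composite likelihood \cite{lindsay} or ratio matching \cite{hyvarinen}. Dawid et al.\ \cite{dlp} characterized the local scores of this kind. Kanamori and Takenouchi \cite{kt} built them from convex potentials on a neighborhood graph and derived consistency from connectedness. They left open how the accuracy depends on the neighborhood system and on the potentials. The other way is contrastive divergence (CD) \cite{hinton}, which runs $k$ steps of a Markov chain from each observation. With long chains it comes close to the Cram\'er--Rao bound \cite{glaser}, but its update need not be the gradient of any function \cite{sutskever}.

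Particular scores have been compared in \cite{liang,marlin}, and randomized composite likelihoods were studied in \cite{dillon}. Koehler et al.\ \cite{khr} related the accuracy of score matching and the pseudo-likelihood to functional inequalities. This was extended to generalized score matching in \cite{qin} and to masked likelihoods in \cite{li}. Nagai and Yano \cite{nagai} characterized full efficiency for a broad family of scores. These works analyze a given score. We know of no earlier bound that limits all proper scores of a given cost.

We prove such a bound, together with a converse. Let $M_c(k)$ be the least number of evaluations with which some proper score retains a fraction $c$ of the efficiency of $k$-step CD on every model. Let $V(r)$ be the largest volume of a ball of radius $r$. For fixed $c$ and bounded degree we obtain
\begin{align}\label{eq:intro}
 \kappa\, U(\kappa\sqrt k)\le M_c(k)\le V(A\sqrt k)
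\end{align}
with positive constants $\kappa$ and $A$. Here $U(r)=V(r)$ if the graph has many disjoint balls of the largest volume, and $U(r)$ is always at least of order $V(r)^{1/2}$. The lower bound holds on every graph. The upper bound holds on doubling and minor-free graphs, and on every graph if the radius is multiplied by the logarithm of the volume. We also track the dependence on $c$, and this gives our main conclusion, Theorem~\ref{thm:dichotomy}: proper scores of polynomial cost either match CD on every model, or are essentially no better than the pseudo-likelihood in the worst case. The first alternative occurs exactly when the growth is polynomial.

The reason for the lower bound is as follows. Suppose that two heavy points are joined by a path of small mass. A Markov chain finds one point from the other by following the path. A score with adaptive evaluations can follow it too. But a proper score is the gradient of a convex potential, and removing a small mass hardly changes the potential unless the score is very noisy on some other model. The score must therefore compare the two points even when the path is absent, and then it has to search the whole ball.

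Section~\ref{sec:prelim} defines cost and efficiency. Section~\ref{sec:upper} constructs efficient scores. Section~\ref{sec:potentials} studies the potentials of inexpensive scores, and Section~\ref{sec:growth} proves the main theorems. Section~\ref{sec:examples} gives examples, including one showing that the upper bound in \eqref{eq:intro} needs a hypothesis on the graph. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

The sample space $\Y$ is finite, and $\F$ is the set of strictly positive vectors indexed by $\Y$. Products and quotients of vectors are taken pointwise. We write $\1_C$ for the indicator of $C\subset\Y$, $\1=\1_\Y$, $e_y=\1_{\{y\}}$ and $u_C=\1_C/|C|$. For a nonnegative vector $g$, put
\[
 \langle v,h\rangle_g=\sum_y g_yv_yh_y,\qquad \|v\|_g^2=\langle v,v\rangle_g,\qquad
 \var_g(v)=\min_{b\in\Rbb}\|v-b\1\|_g^2 .
\]

\subsection{Scoring Rules and Potentials}

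By a \emph{score} we always mean a function $S:\Y\times\F\to\Rbb$ that is continuously differentiable in $f$, homogeneous and proper. That is, $S(y,\lambda f)=S(y,f)$ for $\lambda>0$, and $\sum_yf_yS(y,f')\ge\sum_yf_yS(y,f)$ for $f,f'\in\F$. Its potential $\phi(f)=-\sum_yf_yS(y,f)$ is convex, and $S(y,f)=-\partial_y\phi(f)$; see \cite{hb} and \cite[Section~2]{dlp}. In particular, $\phi$ is twice continuously differentiable.

A \emph{model} is a pair $(f,h)$ with $f\in\F$ and nonconstant $h\in\Rbb^\Y$. It stands for the unnormalized exponential family $fe^{\theta h}$ with true value $\theta=0$. Its Fisher information is $\var_f(h)/\sum_yf_y$. Minimizing $S$ leads to the estimating function
\[
 (A_fh)_y=-\frac{d}{d\theta}S(y,fe^{\theta h})\Big|_{\theta=0}=\sum_z\partial_y\partial_z\phi(f)\,f_zh_z .
\]
The form $\E_f(v,h)=\langle v,A_fh\rangle_f$ is symmetric and positive semidefinite. Homogeneity gives $A_f\1=0$.

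\subsection{Cost and Efficiency}

\begin{definition}[Rule of cost $m$]
A rule of cost $m$ is a randomized procedure that receives $y\in\Y$ and has oracle access to $(f,h)\in\F\times\Rbb^\Y$. It queries at most $m$ points $z$, beginning with $y$, and learns $(f_z,h_z)$ from each. A query may depend on the earlier answers. The rule returns a number $\psi(y;f,h)$ of finite variance. It implements the score $S$ if $\Ebb\,\psi(y;f,h)=(A_fh)_y$ for all $y,f,h$.
\end{definition}

This covers every local score with neighborhoods of at most $m$ points, and every unbiased stochastic gradient of a score that uses $m$ evaluations. For a given input, write $\|\psi\|^2=\sum_yf_y\,\Ebb\,\psi(y;f,h)^2$. All the rules below satisfy $\sum_yf_y\Ebb\psi(y;f,h)=0$. Their \emph{efficiency} is
\begin{align}\label{eq:eff}
 \eff_\psi(f,h)=\frac{\big(\sum_yf_yh_y\,\Ebb\,\psi(y;f,h)\big)^2}{\|\psi\|^2\,\var_f(h)},
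\end{align}
with $0/0=0$. This is the Godambe information \cite{godambe} divided by the Fisher information. Under the usual regularity conditions it is the asymptotic efficiency relative to the maximum likelihood estimator.

\subsection{Neighborhood Systems and Contrastive Divergence}

Let $G=(\Y,E)$ be a connected graph with degrees at most $\Delta\ge2$. Let $B(y,r)$ be the ball of radius $r$ about $y$ for the graph distance $d(\cdot,\cdot)$. We use two measures of growth. The first is $V(r)=\max_y|B(y,r)|$. The second, $U(r)$, is the largest $n$ such that $\Y$ contains $n$ disjoint sets, each having at least $n$ points and inducing a connected subgraph of radius at most $r$.

\begin{lemma}\label{lem:UV}
We have $\lfloor\sqrt{V(r)/(\Delta+1)}\rfloor\le U(r)\le V(r)$. If $G$ contains $V(r)$ disjoint balls of radius $r$ and volume $V(r)$, then $U(r)=V(r)$.
\end{lemma}
\begin{proof}
Only the first inequality needs proof. Let $n\ge1$ be its left side, and take a breadth-first tree of a largest ball. Remove a deepest rooted subtree having at least $n$ vertices; it has at most $\Delta n$ vertices and depth at most $r$. Repeat until fewer than $n$ vertices remain. This produces at least $(V(r)-n)/(\Delta n)\ge n$ subtrees.
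\end{proof}

Barker's chain \cite{barker} moves from $y$ to an adjacent point $z$ with probability $P(y,z)=\Delta^{-1}f_z/(f_y+f_z)$, and otherwise stays at $y$. On the Hamming cube it is the Gibbs sampler. It is reversible for $f$, with Dirichlet form
\[
 \D_f(v)=\langle v,(I-P)v\rangle_f=\frac1\Delta\sum_{\{y,z\}\in E}\frac{f_yf_z}{f_y+f_z}(v_y-v_z)^2 .
\]
The last expression also makes sense for nonnegative $f$, with $0/0=0$, and it increases with $f$. Each summand is at most $f_yv_y^2+f_zv_z^2$, so the spectrum of $P$ lies in $[0,1]$.

CD with $k$ steps runs this chain from $Y_0=y$ and returns $h_{Y_0}-h_{Y_k}$. Its cost is $k+1$. By reversibility, its efficiency is
\[
 \eff_k(f,h)=\frac{\langle h,(I-P^k)h\rangle_f}{2\var_f(h)} .
\]
For $0\le\lambda\le1$ we have $k\lambda/(1+k\lambda)\le1-(1-\lambda)^k\le\min\{1,k\lambda\}$. Diagonalizing $P$ therefore gives
\begin{align}\label{eq:K}
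 \min_v\big\{\|h-v\|_f^2+k\D_f(v)\big\}\le\langle h,(I-P^k)h\rangle_f\le\min_v\big(\|h-v\|_f+\sqrt{k\D_f(v)}\big)^2 .
\end{align}
Since $1-x^j\ge(j/k)(1-x^k)$ for $0\le x\le1$, we also have
\begin{align}\label{eq:concave}
 \eff_j\ge(j/k)\,\eff_k\qquad(1\le j\le k).
\end{align}

\begin{definition}[Cost of matching CD]
For $0<c\le1$, let $M_c(k)$ be the least cost of a rule that implements a score and satisfies $\eff_\psi(f,h)\ge c\,\eff_k(f,h)$ for every model. For a class of graphs with a common degree bound $\Delta$, the symbols $U$, $V$ and $M_c$ denote suprema over the class.
\end{definition}

The score and the rule may depend on $G$, $k$ and $c$. They are chosen before the model.

\begin{example}[Pseudo-likelihood]\label{ex:pl}
Choose each point $z$ adjacent to $y$ with probability $1/\Delta$ and return $f_z(h_y-h_z)/(f_y+f_z)$. Return $0$ if no point is chosen. This rule has cost $2$ and implements $\Delta^{-1}\sum_{z}\log(1+f_z/f_y)$, where $z$ ranges over the points adjacent to $y$. Its efficiency is $\D_f(h)/\var_f(h)\ge(2/k)\eff_k(f,h)$.
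\end{example}

\section{Efficient Composite Local Bregman Divergences}\label{sec:upper}

Assign to each $y$ a nonzero, nonnegative vector $a_y$ indexed by a finite set, and let $\|\cdot\|$ be the Euclidean norm. Put $Q(x|y)=a_y(x)^2/\|a_y\|^2$ and $T_x=\{y:a_y(x)>0\}$. Consider the composite likelihood
\begin{align}\label{eq:CL}
 S(y,f)=-\sum_xQ(x|y)\log\frac{Q(x|y)f_y}{\sum_zQ(x|z)f_z}.
\end{align}
It is an average of conditional logarithmic scores, and hence proper. Scores of this form appear as adaptive masking in \cite{li}. The potential is a sum of convex 1-homogeneous functions of the vectors $f_{T_x}$. When each $T_x$ lies in a ball of radius $R$, its divergence is a composite local Bregman divergence in the sense of \cite{kt}, for the graph joining points at distance at most $R$.

To implement \eqref{eq:CL}, draw $x$ from $Q(\cdot|y)$, query $T_x$ and return $h_y-\mu_x$, where
\[
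 \mu_x=\frac{\sum_zQ(x|z)f_zh_z}{\sum_zQ(x|z)f_z}.
\]
The cost is $\max_x|T_x|$. The rule is efficient if $a_y$ varies slowly with $y$.

\begin{lemma}\label{lem:kernel}
Suppose that $\|a_y-a_z\|\le\|a_y\|/(4\sqrt k)$ for all adjacent $y,z$. Then \eqref{eq:CL} is strictly proper, and the above rule satisfies $\eff_\psi\ge\eff_k$ on every model.
\end{lemma}
\begin{proof}
If the divergence between two probability vectors vanishes, their ratio is constant on each $T_x$. Adjacent points share some $T_x$, so the ratio is constant on $\Y$. This proves strict propriety.

Put $v_y=\sum_xQ(x|y)\mu_x$ and $w_y=\{\sum_xQ(x|y)(\mu_x-v_y)^2\}^{1/2}$. Both $\|\psi\|^2$ and $\sum_yf_yh_y\Ebb\psi$ are equal to
\[
 W=\sum_{x,y}f_yQ(x|y)(h_y-\mu_x)^2=\|h-v\|_f^2+\|w\|_f^2 .
\]
Thus $\eff_\psi=W/\var_f(h)$. The unit vectors $b_y=a_y/\|a_y\|$ satisfy $\|b_y-b_z\|\le1/(2\sqrt k)$ for adjacent $y,z$. By the Cauchy--Schwarz inequality,
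\begin{align*}
 |v_y-v_z|&=\Big|\sum_x(b_y(x)-b_z(x))(b_y(x)+b_z(x))(\mu_x-v_y)\Big|\\
 &\le\frac{w_y+w_z+|v_y-v_z|}{2\sqrt k}.
\end{align*}
Hence $|v_y-v_z|\le(w_y+w_z)/\sqrt k$. Since
\[
 \frac{f_yf_z}{f_y+f_z}(w_y+w_z)^2\le f_yw_y^2+f_zw_z^2,
\]
summing over edges gives $k\D_f(v)\le\|w\|_f^2$. Now \eqref{eq:K} yields $\langle h,(I-P^k)h\rangle_f\le2W$.
\end{proof}

For both rules, $\|\psi\|^2$ is a fixed multiple of $\sum_yf_yh_y\Ebb\psi$. The comparison therefore extends to the Godambe information matrices of models with several parameters.

Slowly varying vectors of this kind are familiar from Yu's property A \cite{yu} and from Rao's embedding \cite{rao}, and the choices below are taken from that circle of ideas. We call $G$ \emph{$L$-doubling} if $|B(y,2r)|\le L|B(y,r)|$ for all $y$ and $r>0$.

\begin{theorem}\label{thm:upper}
There is a strictly proper composite likelihood, with a rule of cost at most $V(R)$, such that $\eff_\psi\ge\eff_k$ on every model, in each of the following cases.
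\begin{enumerate}
\item $G$ is arbitrary, and $R$ is an integer with $R\ge16\sqrt k\,\log(1+\sqrt{V(R)})$.
\item $G$ is $L$-doubling, and $R=\lceil8\sqrt{Lk}\rceil$.
\item $G$ has no $K_t$ minor, and $R=8\beta_t\sqrt k$, where $\beta_t$ depends only on $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:kernel} for adjacent $y,z$.

In case 1, put $\ell=16\sqrt k$ and $a_y(x)=\exp\{(R-d(y,x))_+/\ell\}-1$ for $x\in\Y$. The difference $a_y-a_z$ vanishes outside $B(y,R)$, and inside it is at most $(2/\ell)(a_y(x)+1)$ in absolute value. Also $\|a_y\|\ge e^{R/\ell}-1\ge\sqrt{V(R)}$. Hence $\|a_y-a_z\|\le(4/\ell)\|a_y\|$.

In case 2, put $a_y(x)=(R-d(y,x))_+$. Then $\|a_y-a_z\|\le|B(y,R)|^{1/2}$ and $\|a_y\|\ge(R/2)|B(y,R/2)|^{1/2}$. Their ratio is at most $2\sqrt L/R$.

In case 3, we use the padded decomposition theorem \cite{kpr,aggnt}. It states that for every $s>0$ there is a random partition $\Pi$ of $\Y$ into sets of diameter at most $\beta_ts$ in the metric $d$, such that each ball of radius $s$ lies in a single part with probability at least $1/2$. Take $s=8\sqrt k$. Let $x=(\pi,T)$ range over partitions $\pi$ and their parts $T$, and put
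\[
 a_y(\pi,T)=\Pr(\Pi=\pi)^{1/2}\min\{s,\,d(y,\Y\setminus T)\},
\]
where $d(y,\emptyset)=\infty$. Then $\|a_y-a_z\|\le\sqrt2$ and $\|a_y\|\ge s/\sqrt2$.

In all three cases, each $T_x$ lies in a ball of radius $R$.
\end{proof}

\section{Potentials of Inexpensive Scores}\label{sec:potentials}

Throughout this section, $\psi$ is a rule of cost $m$ that implements a score with potential $\phi$. We fix $0<\alpha\le1/2$ and $0<\tau\le1/|\Y|$. For a probability vector $g$, possibly with zero entries, put $\Phi(g)=\phi(g+\tau\1)$. Adding $\tau\1$ avoids any assumption on the boundary behavior of $\phi$.

A \emph{configuration on $C\subset\Y$} is a pair $(f,h)$, where $f=g+\tau\1$ and both the probability vector $g$ and the vector $h$ vanish outside $C$. Note that $\sum_yf_y\le2$. Put $|h|_f=\max\{\|h\|_f,\alpha\|h\|_\infty\}$ and define the noise level
\[
 \Lambda(C)=\frac1\alpha\sup\big\{\|\psi\|:\ (f,h)\text{ is a configuration on }C,\ |h|_f\le\alpha\big\}\in[0,\infty].
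\]
The rule need not be linear in $h$, but its mean is. Rescaling $h$ and using the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:CS}
 \E_f(h,h)\le\Lambda(C)\,\|h\|_f\,|h|_f
\end{align}
for every configuration on $C$ when $\Lambda(C)<\infty$.

\subsection{Convexity Gaps}

In this subsection $\Lambda=\Lambda(C)$ is finite. For probability vectors $g_0,g_1$ on $C$, write $g_s=(1-s)g_0+sg_1$ and $\sigma=s(1-s)$. The \emph{gap} of the pair is
\[
 J_s(g_0,g_1)=(1-s)\Phi(g_0)+s\Phi(g_1)-\Phi(g_s)\ge0 .
\]
Its curvature is
\begin{align}\label{eq:curv}
 \lambda(s)=\frac{d^2}{ds^2}\Phi(g_s)=\E_f(h,h),\qquad f=g_s+\tau\1,\quad h=\frac{g_1-g_0}{f},
\end{align}
and integration by parts gives
\begin{align}\label{eq:green}
 J_{1/2}(g_0,g_1)=\frac12\int_0^1\min\{s,1-s\}\,\lambda(s)\,ds .
\end{align}
Our first lemma says that a component of small mass creates only a small gap. Let $H(s)=-s\log s-(1-s)\log(1-s)$.

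\begin{lemma}\label{lem:gap}
We have $\lambda(s)\le2\Lambda\sigma^{-3/2}$ and $J_s(g_0,g_1)\le\Lambda\{H(s)+4\alpha\sqrt\sigma\}$.
\end{lemma}
\begin{proof}
Since $f\ge sg_1$ and $f\ge(1-s)g_0$, the vector $h$ in \eqref{eq:curv} satisfies
\begin{align}\label{eq:hnorm}
 \|h\|_f^2\le\sum_y\frac{g_{1,y}^2+g_{0,y}^2}{f_y}\le\frac1\sigma,\qquad
 \|h\|_\infty\le\max\Big\{\frac1s,\frac1{1-s}\Big\}\le\frac1\sigma .
\end{align}
By \eqref{eq:CS}, $\lambda(s)\le\Lambda(\sigma^{-1}+\alpha\sigma^{-3/2})$, which proves the first claim. The second derivatives of $H$ and $4\sqrt\sigma$ are $-\sigma^{-1}$ and $-\sigma^{-3/2}$. Hence $\Phi(g_s)+\Lambda\{H(s)+4\alpha\sqrt\sigma\}$ is concave on $[0,1]$, which proves the second.
\end{proof}

Next, two sets that the rule cannot find create only a small gap. The proof compares runs on inputs that differ at rarely queried points, as in the hybrid argument of query complexity \cite{bbbv}.

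\begin{lemma}\label{lem:hidden}
Let $(I_0,I_1)$ be a uniformly random pair of disjoint subsets of $C$, each of size $\ell\le|C|/2$. Then
\[
 \Ebb\,J_{1/2}(u_{I_0},u_{I_1})\le24\Lambda\,\big(2m\ell/|C|\big)^{1/4}.
\]
\end{lemma}
\begin{proof}
Put $q=2\ell/|C|$. Fix $0<s<1$ and let $f=(1-s)u_{I_0}+su_{I_1}+\tau\1$. Consider the two inputs $(f,\pm\alpha\1_{I_0}/\sqrt2)$, and let $\psi_\pm$ be the outputs obtained with the same random choices. Both inputs have $|h|_f\le\alpha$, so $\|\psi_\pm\|\le\alpha\Lambda$. From $A_f\1=0$ and symmetry,
\[
 \E_f(\1_{I_0},\1_{I_0})=-\sum_{y\notin I_0}f_y(A_f\1_{I_0})_y
 =-\frac1{\sqrt2\,\alpha}\sum_{y\notin I_0}f_y\,\Ebb[\psi_+(y)-\psi_-(y)].
\]
The two outputs agree unless the run queries $I_0$. The Cauchy--Schwarz inequality therefore gives
\[
 \E_f(\1_{I_0},\1_{I_0})\le\Lambda\sqrt{2Z},\qquad
 Z=\sum_{y\notin I_0}f_y\Pr(\text{the run from $y$ queries $I_0$}).
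\]
Until it first queries $I_0$, this run coincides with the run on the input $(su_{I_1}+\tau\1,0)$, which does not depend on $I_0$. Given $I_1$, any fixed point lies in $I_0$ with probability at most $\ell/(|C|-\ell)\le q$. Hence $\Ebb Z\le2mq$, and $\Ebb\,\E_f(\1_{I_0},\1_{I_0})\le2\Lambda\sqrt{mq}$. The same bound holds for $I_1$.

The direction in \eqref{eq:curv} is $b_1\1_{I_1}-b_0\1_{I_0}$, with $0<b_1\le1/s$ and $0<b_0\le1/(1-s)$. Since $\E_f$ is positive semidefinite and $s^{-2}+(1-s)^{-2}\le\sigma^{-2}$, we get
\[
 \Ebb\lambda(s)\le4\Lambda\sigma^{-2}\sqrt{mq}.
\]
The geometric mean of this bound and the one in Lemma~\ref{lem:gap} gives $\Ebb\lambda(s)\le3\Lambda\sigma^{-7/4}(mq)^{1/4}$. The weight in \eqref{eq:green} is at most $\sigma$, and $\int_0^1\sigma^{-3/4}ds<8$. The claim follows.
\end{proof}

\subsection{From Small Gaps to Low Efficiency}

A small gap is not harmful in itself, because a score can be rescaled. The loss of efficiency comes from a gap that is small relative to the noise level. We now place both in one model.

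\begin{definition}[Visible pair]
A pair of probability vectors $(g_0,g_1)$ is visible in $k$ steps if
\begin{enumerate}
\item $\sum_y|g_{1,y}-g_{0,y}|\ge1$;
\item $\var_{g_s}(v)\le k\,\D_{g_s}(v)$ for all $v$ and all $s\in[1/4,3/4]$;
\item every positive entry of $g_0$ and $g_1$ is at least $4\tau$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:glue}
Let $C_1,\dots,C_N$ be disjoint subsets of $\Y$ with $12m/N\le\alpha^2$. Suppose that each $C_a$ supports a pair, visible in $k$ steps, with $J_{1/2}\le\alpha^2\Lambda(C_a)/12$. Then there is a model with $\|h\|_\infty\le4$ and Fisher information at least $1/12$, for which
\[
 \eff_k(f,h)\ge\frac1{100},\qquad \eff_\psi(f,h)\le1600\,\alpha^2 .
\]
\end{lemma}
\begin{proof}
\emph{A signal and a noise on each set.}
The weight in \eqref{eq:green} has integral $3/32$ over $[1/4,3/4]$. So, for the pair on $C_a$, some $s$ in this interval has
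\[
 \lambda_a:=\lambda(s)\le\tfrac89\,\alpha^2\Lambda(C_a).
\]
Put $g^a=g_s$, and let $(f^a,h^a)$ be the configuration in \eqref{eq:curv}. We call it the signal. By \eqref{eq:hnorm}, $\|h^a\|_\infty\le4$ and $\|h^a\|_{f^a}^2\le16/3$.

On the support of $g^a$, put $\xi=(g_1-g_0)/g^a$. It has mean zero under $g^a$, and $\|\xi\|_{g^a}\ge1$ by condition 1. Condition 3 gives $f^a\le2g^a$ on this support, so $\langle h^a,\xi\rangle_{g^a}\ge\|\xi\|_{g^a}^2/2$. By the Cauchy--Schwarz inequality,
\begin{align}\label{eq:var}
 \var_{g^a}(h^a)\ge1/4 .
\end{align}

By the definition of $\Lambda(C_a)$, finite or not, there is also a configuration $(\tilde f^a,\tilde h^a)$ on $C_a$ with $|\tilde h^a|_{\tilde f^a}\le\alpha$ whose output satisfies
\begin{align}\label{eq:noise}
 \|\tilde\psi^a\|\ge\lambda_a/\alpha .
\end{align}
We call it the noise, and write $\tilde f^a=\tilde g^a+\tau\1$. The output on the signal is denoted by $\psi^a$.

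\emph{Two sets that rarely see each other.}
Regard a run as a starting point $y$, weighted by the value at $y$ of the input vector, together with the random choices of the rule. For $a\ne b$, consider three fractions:
\begin{itemize}
\item the fraction of the total weight of the runs on signal $a$ that query $C_b$;
\item the fraction of $\|\psi^a\|^2$ due to those runs;
\item the fraction of $\|\tilde\psi^b\|^2$ due to the runs on noise $b$ that query $C_a$.
\end{itemize}
A fraction with zero denominator is taken to be zero. Each run meets at most $m$ of the sets, so the sum of these fractions over all ordered pairs is at most $3mN$. At least $N(N-1)/2$ ordered pairs satisfy $\lambda_a\le\lambda_b$. For one of them, all three fractions are at most $6m/(N-1)\le\alpha^2$. Fix this pair and define
\[
 f=g^a+\tilde g^b+\tau\1,\qquad h=h^a+\tilde h^b .
\]
Then $\|h\|_\infty\le4$ and $\sum_yf_y\le3$. Also, by \eqref{eq:var},
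\begin{align}\label{eq:var2}
 1/4\le\var_f(h)\le\|h\|_f^2\le16/3+\alpha^2<6 .
\end{align}
In particular, the Fisher information is at least $1/12$.

\emph{The efficiency of the score.}
Let $\psi$ be the output on $(f,h)$. This input agrees with signal $a$ outside $C_b$. A run that avoids $C_b$ thus has the same weight and output on both inputs; recall that the starting point counts as a query. The same holds for noise $b$ and the runs that avoid $C_a$. Therefore
\[
 \|\psi\|^2\ge(1-\alpha^2)\max\{\|\psi^a\|^2,\|\tilde\psi^b\|^2\},
\]
so both $\|\psi^a\|$ and $\|\tilde\psi^b\|$ are at most $2\|\psi\|$. We have
\[
 \sum_yf_yh_y\Ebb\psi(y)=\lambda_a+\sum_{y\in C_a}f_yh^a_y\,\Ebb[\psi(y)-\psi^a(y)]+\sum_{y\in C_b}f_y\tilde h^b_y\,\Ebb\psi(y).
\]
By \eqref{eq:noise}, the first term satisfies $0\le\lambda_a\le\lambda_b\le2\alpha\|\psi\|$. In the second, only runs that query $C_b$ contribute, and their total weight is at most $2\alpha^2$. Its absolute value is at most $4\sqrt2\,\alpha(\|\psi\|+\|\psi^a\|)\le17\alpha\|\psi\|$. The third is at most $\alpha\|\psi\|$ in absolute value. By \eqref{eq:eff} and \eqref{eq:var2}, $\eff_\psi\le4(20\alpha)^2$.

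\emph{The efficiency of CD.}
Since $f\ge g^a$, the left inequality of \eqref{eq:K} and condition 2 give
\[
 \langle h,(I-P^k)h\rangle_f\ge\min_v\big\{\|h-v\|_{g^a}^2+\var_{g^a}(v)\big\}=\tfrac12\var_{g^a}(h^a)\ge\tfrac18 .
\]
Together with \eqref{eq:var2}, this gives $\eff_k\ge1/96$.
\end{proof}

\section{Efficiency and Volume Growth}\label{sec:growth}

\subsection{The Cost of Matching Contrastive Divergence}

We apply Lemma~\ref{lem:glue} to two heavy points joined by a light path. The path makes the pair visible to the chain, while by Lemma~\ref{lem:gap} it adds little to the gap.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $r\ge1$ and $k\ge24\Delta r^2$, and put
\[
 \varepsilon=\frac{12\Delta r^2}{k},\qquad \delta=\varepsilon\log\frac e\varepsilon+\Big(\frac m{U(r)}\Big)^{1/4}.
\]
If $\delta\le1/C_0$, then for every rule of cost $m$ that implements a score there is a model, with $\|h\|_\infty\le4$ and Fisher information at least $1/12$, such that
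\[
 \eff_k(f,h)\ge\frac1{100},\qquad\eff_\psi(f,h)\le C_0\,\delta .
\]
\end{theorem}
\begin{proof}
Take $C_0=4\cdot10^6$, $\alpha^2=2400\,\delta$ and $\tau=\min\{1/|\Y|,\varepsilon/(8r+4)\}$. Then $\alpha\le1/2$. Let $C_1,\dots,C_N$, with $N=U(r)$, be sets as in the definition of $U(r)$. Since $m\le N$, we have $12m/N\le\alpha^2$.

Fix one of the sets, $C$, and write $\Lambda=\Lambda(C)$. For distinct $x_0,x_1\in C$, take a simple path inside $C$ from $x_0$ to $x_1$ with $\ell\le2r$ edges. Let $\rho$ be the uniform distribution on its vertices, and put
\[
 g_i=(1-\varepsilon)e_{x_i}+\varepsilon\rho,\qquad i=0,1 .
\]
This pair is visible in $k$ steps. Condition 1 holds because $\varepsilon\le1/2$, and condition 3 holds by the choice of $\tau$. Every vertex of the path has mass at least $\varepsilon/(\ell+1)$ under $g_s$. Summing over the edges $\{y,z\}$ of the path,
\[
 \var_{g_s}(v)\le\ell\sum_{\{y,z\}}(v_y-v_z)^2\le\frac{2\Delta\ell(\ell+1)}{\varepsilon}\D_{g_s}(v)\le k\,\D_{g_s}(v),
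\]
which is condition 2.

If $\Lambda=\infty$, any such pair satisfies the hypothesis of Lemma~\ref{lem:glue}. Otherwise, Lemma~\ref{lem:hidden} with sets of size one provides $x_0,x_1$ such that
\[
 J_{1/2}(e_{x_0},e_{x_1})\le24\Lambda(2m/N)^{1/4}.
\]
Write $\bar e=(e_{x_0}+e_{x_1})/2$. Convexity and Lemma~\ref{lem:gap} give, respectively,
\begin{align*}
 \Phi(g_i)&\le(1-\varepsilon)\Phi(e_{x_i})+\varepsilon\Phi(\rho),\\
 \Phi(g_{1/2})&\ge(1-\varepsilon)\Phi(\bar e)+\varepsilon\Phi(\rho)-\Lambda\{H(\varepsilon)+4\alpha\sqrt\varepsilon\}.
\end{align*}
The terms $\varepsilon\Phi(\rho)$ cancel in the gap. Using $H(\varepsilon)\le\varepsilon\log(e/\varepsilon)$ and $4\alpha\sqrt\varepsilon\le96\varepsilon+\alpha^2/24$, we obtain
\begin{align*}
 J_{1/2}(g_0,g_1)&\le\Lambda\big\{24(2m/N)^{1/4}+H(\varepsilon)+4\alpha\sqrt\varepsilon\big\}\\
 &\le\Lambda\{97\delta+\alpha^2/24\}\le\alpha^2\Lambda/12 .
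\end{align*}
Lemma~\ref{lem:glue} now applies, and $1600\alpha^2\le C_0\delta$.
\end{proof}

Combining this with Section~\ref{sec:upper} bounds the cost from both sides.

\begin{theorem}\label{thm:cost}
There is an absolute constant $\kappa>0$ such that, for every graph, every $k\ge1$ and every $0<c\le1$,
\[
 \kappa c^4\;U\!\left(\kappa\sqrt{\frac{ck}{\Delta\log(e/c)}}\right)\le M_c(k)\le V(R),
\]
where $R$ is any integer with $R\ge16\sqrt{\lceil ck\rceil}\,\log(1+\sqrt{V(R)})$. If the graph is $L$-doubling or has no $K_t$ minor, the upper bound holds with $R=A\sqrt{\lceil ck\rceil}$, where $A$ depends only on $L$ or $t$.
\end{theorem}
\begin{proof}
For the upper bounds, apply Theorem~\ref{thm:upper} with $\lceil ck\rceil$ steps and use \eqref{eq:concave}.

For the lower bound, let $r$ be the integer part of the argument of $U$. If $r=0$, there is nothing to prove. Otherwise $\varepsilon\le12\kappa^2c/\log(e/c)$. For a small absolute $\kappa$, this implies $\varepsilon\le1/2$ and $\varepsilon\log(e/\varepsilon)\le c/(400C_0)$. Take also $\kappa\le(400C_0)^{-4}$. If $m<\kappa c^4U(r)$, then $\delta\le c/(200C_0)$. Theorem~\ref{thm:lower} then gives a model with $\eff_\psi\le c/200<c\,\eff_k$.
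\end{proof}

\subsection{The Growth Dichotomy}

A class of graphs has \emph{polynomial growth} if there is an $a$ such that $V(r)\le(r+1)^a$ for all $r$.

\begin{theorem}\label{thm:dichotomy}
Consider a class of finite connected graphs with degrees at most $\Delta$.
\begin{enumerate}
\item Suppose that the class has polynomial growth. Then there is a polynomial $p$ such that, for every $k$, every graph in the class carries a strictly proper composite likelihood of cost at most $p(k)$ with $\eff_\psi\ge\eff_k$ on every model.
\item Suppose that it does not. Then, for every $a>0$ and $0<\gamma<1$, there are infinitely many $k$ for which some graph in the class has the following property. Every rule of cost at most $k^a$ that implements a score has a model with
\[
 \eff_k(f,h)\ge1/100,\qquad\eff_\psi(f,h)\le k^{-\gamma}.
\]
\end{enumerate}
Consequently, for any $0\le\gamma<1$, proper scores of polynomial cost can retain a fraction $k^{-\gamma}$ of the efficiency of CD on every model if and only if the class has polynomial growth.
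\end{theorem}
\begin{proof}
Under polynomial growth, $R=\lceil A\sqrt k\log(2k)\rceil$ satisfies case 1 of Theorem~\ref{thm:upper} for a large constant $A$. Then $V(R)$ is bounded by a polynomial in $k$.

Otherwise, Lemma~\ref{lem:UV} shows that for every $b$ there are infinitely many integers $r$ with $U(r)\ge r^b$. Fix an integer $j>2/(1-\gamma)$ and take $b=j(a+4)$. For such an $r$, put $k=r^j$ and choose a graph attaining $U(r)$. If $m\le k^a$, the quantity $\delta$ of Theorem~\ref{thm:lower} satisfies
\[
 \delta=O(k^{2/j-1}\log k)+O(1/k)=o(k^{-\gamma}).
\]
That theorem gives the required model for all large $r$ in the sequence. The last assertion follows by applying part 2 with an exponent between $\gamma$ and $1$.
\end{proof}

The range $\gamma<1$ is the best possible. By Example~\ref{ex:pl}, the pseudo-likelihood retains the fraction $2/k$ on every graph at cost $2$.

\section{Examples}\label{sec:examples}

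In this section $c$ is fixed, and the implied constants may depend on it.

\subsection{Grids}

Consider the boxes $\{1,\dots,n\}^d$, $n\ge2$, with nearest-neighbor edges and fixed $d$. These are the natural sample spaces for tables of counts. They are doubling with a constant depending only on $d$. Large boxes contain many disjoint full balls, so $U(r)=V(r)$ is of order $r^d$. Theorem~\ref{thm:cost} gives
\[
 M_c(k)=\Theta(k^{d/2}).
\]
Hence composite likelihood has the optimal cost, up to a constant, among all potentials and all adaptive implementations. Compared with the cost $k+1$ of CD, a proper loss is cheaper for $d=1$, of the same order for $d=2$, and more expensive for $d\ge3$.

\subsection{Trees}

Consider the complete binary trees, which arise as label hierarchies in classification. They have no $K_3$ minor, and $2^r\le U(r)\le V(r)\le3\cdot2^r$ for integers $r$. Thus
\[
 M_c(k)=\exp(\Theta(\sqrt k)).
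\]
We can also locate the best fraction of $\eff_k$ that can be guaranteed at cost $k^a$, for a fixed $a>0$. By the upper bound in Theorem~\ref{thm:cost}, it is at least of order $(\log k)^2/k$. By Theorem~\ref{thm:lower} with $r=\lceil(a+4)\log_2k\rceil$, it is at most of order $(\log k)^3/k$.

\subsection{Cubes and Lamplighter Graphs}

On general graphs the cost can be much larger than $V(A\sqrt k)$. The cause is a second obstruction: the gaps of a score of cost $m$, accumulated from a uniform distribution down to single points, total only $O(\Lambda\log(2m))$. This resembles the logarithmic ceiling on sample-based bounds for mutual information \cite{mcallester}.

\begin{theorem}\label{thm:product}
Let $\Y=\{\pm1\}^D\times\mathcal B$, where $|\mathcal B|$ is a power of two. Suppose that $\var_g\le k\,\D_g$ for every $g=\pi\otimes u_{\mathcal B}$, where $\pi$ is a product distribution, possibly with degenerate factors. Then $M_c(k)\ge2^{\kappa'cD}$ for $D\ge D_0(c)$, where $\kappa'>0$ is absolute.
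\end{theorem}
\begin{proof}
Put $n=\lfloor D/2\rfloor$ and $N=2^{D-n}$. Fixing the last $D-n$ binary coordinates divides $\Y$ into $N$ sets. Suppose that $m<2^{\kappa'cD}$, and put
\[
 \alpha^2=\frac{12(3\lceil\log_2m\rceil+151)}{n}+\frac{12m}N,\qquad \tau=\frac1{4|\Y|}.
\]
For small $\kappa'$ and large $D$, we have $1600\alpha^2<c/100$.

Let $C$ be one of the sets, with $\Lambda=\Lambda(C)<\infty$, and put
\[
 \Gamma=\frac1{|C|}\sum_{y\in C}\Phi(e_y)-\Phi(u_C).
\]
Halve $C$ uniformly at random, halve both parts, and continue down to single points. By telescoping, $\Gamma$ is the sum over the levels $j=0,1,\dots$ of the expected gap between two sibling halves of size $2^{-j-1}|C|$. Lemmas~\ref{lem:gap} and \ref{lem:hidden} give
\[
 \Gamma\le\Lambda\sum_{j\ge0}\min\{3,\,24(m2^{-j})^{1/4}\}\le\Lambda(3\lceil\log_2m\rceil+151).
\]

Now halve $C$ by fixing its $n$ free binary coordinates in turn. The average gaps of these $n$ levels sum to at most $\Gamma$, by telescoping and convexity. Some pair of sibling halves therefore has gap at most $\Gamma/n\le\alpha^2\Lambda/12$. Every mixture of the uniform distributions on two siblings has the form $\pi\otimes u_{\mathcal B}$, so the pair is visible in $k$ steps. If $\Lambda=\infty$, any sibling pair will do. Lemma~\ref{lem:glue} gives a model with $\eff_\psi<c\,\eff_k$.
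\end{proof}

For the Hamming cube, take $|\mathcal B|=1$ and $\Delta=D$. The hypothesis holds with $k=D$ by the Efron--Stein inequality, which states that $\var_\pi(v)\le\sum_i\Ebb_\pi\var_i(v)$, where $\var_i$ is the conditional variance in coordinate $i$.

For an example of bounded degree, let $D$ be a power of two and let $\mathcal B=\{1,\dots,D\}$ carry a cubic expander. Thus $\sum_i(w_i-\bar w)^2\le A\sum_{\{i,j\}}(w_i-w_j)^2$ for all $w$, where $\bar w$ is the average, the second sum is over edges, and $A\ge1$ is absolute. Join $(x,i)$ to $(x,j)$ when $i$ and $j$ are adjacent, and to $(x',i)$ when $x'$ is $x$ with coordinate $i$ flipped. This is a lamplighter graph with $\Delta=4$. Relaxation times of such graphs were studied in \cite{peres}; we check the inequality we need directly.

Write $\D_g(v)=\D'+\D''$ for the contributions of the two kinds of edge, and let $\bar v(x)$ be the average of $v(x,i)$ over $i$. Expansion gives $\|v-\bar v\|_g^2\le8A\D'$. The Efron--Stein inequality gives
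\begin{align*}
 \var_\pi(\bar v)&\le2\sum_i\Ebb_\pi\var_i(v(\cdot,i))+2\sum_i\Ebb_\pi(v(\cdot,i)-\bar v)^2\\
 &=8D\,\D''+2D\,\|v-\bar v\|_g^2 .
\end{align*}
Hence $\var_g(v)=\|v-\bar v\|_g^2+\var_\pi(\bar v)\le24AD\,\D_g(v)$. Choosing the largest $D$ with $24AD\le k$ shows that this class has $M_c(k)\ge\exp(\Omega(k))$. On the other hand, $V(O(\sqrt k))\le\exp(O(\sqrt k))$ for all graphs of degree four. The upper bound in \eqref{eq:intro} therefore fails for general graphs of bounded degree.

\section{Conclusion}\label{sec:conclusion}

Connectedness of the neighborhood graph gives consistency, and volume growth decides whether efficiency is affordable. On graphs of polynomial growth, composite likelihood matches contrastive divergence at polynomial cost. On every other class of bounded degree, no choice of potential or of adaptive evaluation points improves the worst-case guarantee of the pseudo-likelihood by a power of $k$ at polynomial cost.

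The lower bounds are worst-case statements about homogeneous scores of one observation, chosen before the model. They do not cover losses tuned to a particular family or to a pilot estimate, or losses with a free normalization parameter. Two questions remain. First, the model in Theorem~\ref{thm:lower} has a rapidly mixing component that carries a constant fraction of the information, but it need not mix rapidly as a whole. We do not know whether the theorem holds for adaptive rules when only rapidly mixing models are allowed. Second, we do not know whether $M_c(k)$ is finite for all $k$ on the class of all cubic graphs. Theorem~\ref{thm:upper} gives no uniform bound there, and a positive answer would need a different construction.

\begin{thebibliography}{99}\small

\bibitem{aggnt} I.~Abraham, C.~Gavoille, A.~Gupta, O.~Neiman and K.~Talwar. Cops, robbers, and threatening skeletons: padded decomposition for minor-free graphs. \emph{SIAM J. Comput.}, 48, 2019.

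\bibitem{barker} A.~A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. \emph{Aust. J. Phys.}, 18, 1965.

\bibitem{bbbv} C.~H. Bennett, E.~Bernstein, G.~Brassard and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.}, 26, 1997.

\bibitem{besag} J.~Besag. Statistical analysis of non-lattice data. \emph{The Statistician}, 24, 1975.

\bibitem{dlp} A.~P. Dawid, S.~Lauritzen and M.~Parry. Proper local scoring rules on discrete sample spaces. \emph{Ann. Statist.}, 40:593--608, 2012.

\bibitem{dillon} J.~V. Dillon and G.~Lebanon. Stochastic composite likelihood. \emph{J. Mach. Learn. Res.}, 11, 2010.

\bibitem{glaser} P.~Glaser, K.~H. Huang and A.~Gretton. Near-optimality of contrastive divergence algorithms. \emph{NeurIPS}, 2024. arXiv:2510.13438.

\bibitem{godambe} V.~P. Godambe. An optimum property of regular maximum likelihood estimation. \emph{Ann. Math. Statist.}, 31, 1960.

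\bibitem{hb} A.~D. Hendrickson and R.~J. Buehler. Proper scores for probability forecasters. \emph{Ann. Math. Statist.}, 42, 1971.

\bibitem{hinton} G.~E. Hinton. Training products of experts by minimizing contrastive divergence. \emph{Neural Comput.}, 14, 2002.

\bibitem{hyvarinen} A.~Hyv\"arinen. Some extensions of score matching. \emph{Comput. Statist. Data Anal.}, 51, 2007.

\bibitem{kt} T.~Kanamori and T.~Takenouchi. Graph-based composite local Bregman divergences on discrete sample spaces. \emph{Neural Networks}, 95, 2017. arXiv:1604.06568.

\bibitem{kpr} P.~Klein, S.~Plotkin and S.~Rao. Excluded minors, network decomposition, and multicommodity flow. \emph{STOC}, 1993.

\bibitem{khr} F.~Koehler, A.~Heckett and A.~Risteski. Statistical efficiency of score matching: the view from isoperimetry. \emph{ICLR}, 2023. arXiv:2210.00726.

\bibitem{li} Y.~Li, A.~Kirchmeyer, A.~Mehta, Y.~Qin, B.~Dadachev, K.~Papineni, S.~Kumar and A.~Risteski. Promises and pitfalls of generative masked language modeling: theoretical framework and practical guidelines. \emph{ICML}, 2024. arXiv:2407.21046.

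\bibitem{liang} P.~Liang and M.~I. Jordan. An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators. \emph{ICML}, 2008.

\bibitem{lindsay} B.~G. Lindsay. Composite likelihood methods. \emph{Contemp. Math.}, 80, 1988.

\bibitem{marlin} B.~Marlin and N.~de~Freitas. Asymptotic efficiency of deterministic estimators for discrete energy-based models: ratio matching and pseudolikelihood. \emph{UAI}, 2011.

\bibitem{mcallester} D.~McAllester and K.~Stratos. Formal limitations on the measurement of mutual information. \emph{AISTATS}, 2020.

\bibitem{nagai} M.~Nagai and K.~Yano. A unified approach for estimation of unnormalized models via Stein operators. arXiv:2610.29510, 2026.

\bibitem{peres} Y.~Peres and D.~Revelle. Mixing times for random walks on finite lamplighter groups. \emph{Electron. J. Probab.}, 9, 2004.

\bibitem{qin} Y.~Qin and A.~Risteski. Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions. \emph{COLT}, 2024. arXiv:2306.09332.

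\bibitem{rao} S.~Rao. Small distortion and volume preserving embeddings for planar and Euclidean metrics. \emph{Symposium on Computational Geometry}, 1999.

\bibitem{sutskever} I.~Sutskever and T.~Tieleman. On the convergence properties of contrastive divergence. \emph{AISTATS}, 2010.

\bibitem{yu} G.~Yu. The coarse Baum--Connes conjecture for spaces which admit a uniform embedding into Hilbert space. \emph{Invent. Math.}, 139, 2000.

\end{thebibliography}

\end{document}
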